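\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\id}{\mathrm{id}}

\title{No Smooth, Nondegenerate Nash Dynamics Stabilizes Every Unique Equilibrium, Even with Coupling and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods such as polymatrix competitive gradient descent let each player use the losses of the others, and so escape the impossibility theorems for uncoupled learning. We ask whether coupling can make Nash equilibria attractive in general-sum games. We consider all autonomous update rules with finite-dimensional memory that have three properties. They are continuous in the game and smooth near their rest points. Their interior rest points correspond one-to-one, and continuously, to the interior Nash equilibria. Their Jacobian is invertible at regular equilibria. We prove that every such rule fails on an open set of games with a \emph{unique} Nash equilibrium: that equilibrium is linearly unstable. This holds for bimatrix games with a large even number of actions, and for two-action polymatrix games with a large even number of players. Any $r$ such rules fail on a common open set, once the size is large in terms of $r$. None of the three properties can be dropped. We also characterize, by a homotopy condition on the game Hessians, the compact families of regular interior equilibria that a single rule with the first two properties can attract.
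\end{abstract}

\section{Introduction}

\paragraph{Competitive optimization} seeks a Nash equilibrium of a game in which each of $n$ players minimizes a loss that depends on all strategies. Simultaneous gradient descent (SimGD) may circle around an equilibrium or move away from it. Hart and Mas-Colell \cite{hart} showed that this is not the fault of one method. A dynamics is \emph{uncoupled} if each player's update ignores the losses of the others, and no smooth uncoupled dynamics converges in all games with a unique equilibrium. Toonsi and Shamma \cite{toonsi} proved a related result for gradient play with memory.

\paragraph{Coupled methods} are not subject to these theorems. Examples are consensus optimization \cite{mescheder}, symplectic gradient adjustment \cite{balduzzi}, competitive gradient descent \cite{cgd}, and its $n$-player version PCGD, due to Ma, Letcher, Sch\"afer, Shi and Anandkumar \cite{pcgd}. All of them use mixed second derivatives. In a polymatrix game, these derivatives and the gradients at one point determine the incentives of every player, so such methods have full information.

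The main theorem of \cite{pcgd} states that PCGD converges locally to every local Nash equilibrium with invertible Hessian in a general-sum game. That paper also asks for a description of the attractors of the method. Its proof uses that the symmetric part of the Hessian is positive semidefinite, which does not follow from the Nash property (Example~\ref{ex:pcgd}). The question behind the theorem therefore remains open. Which equilibria can a coupled method attract? Can a well-designed one attract at least those that are unique?

\paragraph{Known obstructions} do not answer this. Hofbauer and Swinkels \cite{swinkels} treat dynamics that follow myopic improvements, and Letcher \cite{letcher} uses games that have no equilibrium to converge to. The barriers of Milionis et al.\ \cite{milionis} and Soleymani et al.\ \cite{soleymani} come from the topology of the solution set of one game, and disappear when that set is a point. For dynamics that rest at the Nash equilibria, a stable regular equilibrium must have index $+1$ \cite{germano,ritzberger}. But a unique regular equilibrium of a finite game always has index $+1$.

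The recent results on nondegenerate games point toward possibility. Du \cite{du} shows that in generic symmetric two-player games, each equilibrium of index $+1$ is stable under some adjustment dynamics chosen for that game. The computational cost of Nash-convergent dynamics is studied in \cite{biggar,wang}.

\paragraph{Beyond the index.} A method must handle all games at once, so we test it on families of games. Over a family parametrized by the sphere $S^3$, the Jacobian of the method at the equilibrium has a class in $\pi_3(\GL_N)=\mathbb Z$. Stability forces this integer to vanish. If the method has no spurious rest points, the integer is tied to the class of the game Hessian, but only modulo $24$. Uniqueness of the equilibrium also constrains the Hessian only modulo $24$.

We therefore start with a family whose Hessian winds once, so that the integer is nonzero, and traverse it $24$ times. The class modulo $24$ vanishes, and we can deform the family into games with a unique equilibrium. The integer is multiplied by $24$ and survives.

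Homotopy obstructions to stabilization are classical in control theory \cite{coron,kvalheim}, and our count of the number of rules follows an idea of Smale \cite{smale}. To our knowledge, this comparison of a finite class with an integer class has not been used for game dynamics.

\paragraph{Our contributions.} We study rules that are continuous in the game and smooth near rest points (R1), have exactly the interior equilibria as interior rest points (R2), and have an invertible Jacobian at regular equilibria of index $+1$ (R3). A rule may know the whole game and carry any finite-dimensional memory.
\begin{itemize}
\item In bimatrix games and two-action polymatrix games of large even size, any $r$ such rules fail together on an open set of games with a unique equilibrium (Theorem~\ref{thm:main}). The theorem assumes neither uncoupledness nor myopic behavior, and its games are nondegenerate. It is not a formal generalization of \cite{hart}, since our hypotheses are different.
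\item For rules satisfying (R1) and (R2), we determine exactly which compact families of regular interior equilibria one rule can attract (Theorem~\ref{thm:class}). The index condition is the case of a family with two members.
\item If any one of (R1)--(R3) is dropped, a single rule attracts the equilibrium in all games where it is unique, interior and regular (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Learning Rules for Polymatrix Games}
\label{sec:rules}

\paragraph{Setting and notation.} Player $i$ chooses $\theta^i$ in a closed convex set $\Theta^i\subseteq\R^{d_i}$ with nonempty interior. Put $\Theta=\prod_i\Theta^i$ and $d=\sum_i d_i$. We fix $c\ge0$ and $0<B<\infty$, and consider the losses
\begin{equation}\label{eq:game}
L^i(\theta)=\frac c2\|\theta^i\|^2+\theta^{i,\top}b^i+\sum_{j\ne i}\theta^{i,\top}H_{ij}\theta^j .
\end{equation}
Let $H_o$ be the matrix with blocks $H_{ij}$ and zero diagonal blocks. A game is a pair $G=(H_o,b)$, and $\G$ is the open convex set of games with $\|H_o\|<B$. The game Hessian and the simultaneous gradient are
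\[
H=cI+H_o,\qquad \xi(\theta)=H\theta+b .
\]
The Nash equilibria are the solutions of the variational inequality
\[
\mathrm{VI}(\xi,\Theta):\qquad \langle\xi(\theta),\theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in\Theta .
\]
An interior point is an equilibrium exactly when $\xi(\theta)=0$. It is \emph{regular} if $H$ is invertible, and its \emph{index} is then the sign of $\det H$.

For $c>0$ and $\Theta=\R^d$, these are the local games that PCGD solves at each step. For $c=0$ and simplices $\Theta^i$, they are the mixed extensions of finite polymatrix games, up to terms that do not affect incentives. We use two formats:
\begin{itemize}
\item \emph{bimatrix of size $\ell$}: two players, each choosing from a regular simplex with $\ell$ vertices centered at the origin;
\item \emph{binary of size $\ell$}: $\ell$ players, each choosing from $[-1,1]$.
\end{itemize}

\paragraph{Rules.} A \emph{rule with memory $m\ge0$} is a map
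\[
V:\G\times\operatorname{int}\Theta\times\R^m\to\R^N,\qquad N=d+m .
\]
It defines the iteration $(\theta,z)\mapsto(\theta,z)-V(G,\theta,z)$ and the flow along $-V$. We put no condition on behavior at the boundary of $\Theta$. We consider the following properties.
\begin{itemize}
\item[(R1)] \emph{Smoothness.} $V$ is continuous. In a neighborhood of its zero set it is differentiable in $(\theta,z)$, and this derivative is continuous in $(G,\theta,z)$.
\item[(R2)] \emph{Nash stationarity.} If $\xi(\theta)\ne0$, then $V(G,\theta,\cdot)$ has no zero. If $\xi(\theta)=0$, it has exactly one zero $\zeta(G,\theta)$, which depends continuously on $(G,\theta)$.
\end{itemize}
At an interior equilibrium, let $J$ be the derivative of $V$ in $(\theta,z)$ at $(\theta,\zeta(G,\theta))$.
\begin{itemize}
\item[(R3)] \emph{Nondegeneracy.} $J$ is invertible at every regular interior equilibrium of index $+1$.
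\end{itemize}
Continuity and (R2) are interior versions of the usual axioms for a Nash field \cite{germano}, with memory added. Property (R3) is weaker than asking regular equilibria to be hyperbolic rest points. A rule defined on a larger class of games can be restricted to $\G$.

\paragraph{Every rule winds like the Hessian.} For $M\in\GL_N$, let $[M]$ be the self-map $u\mapsto Mu/\|Mu\|$ of the unit sphere $S^{N-1}$. A \emph{family} of self-maps over a nonempty compact metric space $K$ is a continuous map $K\times S^{N-1}\to S^{N-1}$. We write $\simeq$ for homotopy of families. A family is \emph{trivial} if it is homotopic to one that does not depend on the parameter in $K$.

Demichelis and Germano \cite{germano} showed that all Nash fields assign the same index to an equilibrium. The following is a version of their result with parameters and memory.

\begin{proposition}\label{prop:compare}
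Let $V$ satisfy (R1) and (R2). Let $(G_s,\theta_s)_{s\in K}$ be a continuous family of games with regular interior equilibria, and assume that every $J_s$ is invertible. Then $[J_s]$ is trivial if and only if $[H_s\oplus I_m]$ is trivial.
\end{proposition}

\begin{proof}
Write $G+u$ for the game $(H_o,b+u)$. Let $E$ be the set of pairs $e=(G,\theta)$ with $\theta$ interior and $\xi(\theta)=0$. It is parametrized by $(H_o,\theta)$, which ranges over a convex set, so $E$ is contractible. For $e\in E$ put
\[
\Psi_e(u,v)=V\big(G+u,\ \theta,\ \zeta(G,\theta)+v\big).
\]
By (R2), $\Psi_e$ vanishes only at the origin, even when $H$ is singular.

We now deform maps from $S^{N-1}$ to $\R^N\setminus\{0\}$, and normalize at the end. Let $(x,v)\in S^{N-1}$ and $\zeta_s=\zeta(G_s,\theta_s)$. By (R1) and compactness,
\[
V(G_s,\theta_s+\rho x,\zeta_s+\rho v)=\rho J_s(x,v)+o(\rho)
\]
uniformly. For small $\rho>0$, the left side is therefore joined to $\rho J_s(x,v)$ by a segment that avoids zero. Next consider
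\[
V\big(G_s+t\rho H_sx,\ \theta_s+(1-t)\rho x,\ \zeta_s+\rho v\big),\qquad 0\le t\le1 .
\]
The simultaneous gradient of this game at this point is $\rho H_sx$. So the expression can vanish only if $x=0$, and then (R2) forces $v=0$. It is thus never zero. At $t=1$ it equals $\Psi_{e_s}(\rho H_sx,\rho v)$, where $e_s=(G_s,\theta_s)$.

Rescale the argument to unit length and contract $E$ to a point $e$. This gives
\[
[J_s]\simeq\psi\circ[H_s\oplus I_m],\qquad \psi=\Psi_e/\|\Psi_e\| .
\]
Comparing degrees shows that $\psi$ has degree $\pm1$. By Hopf's theorem it is a homotopy equivalence, and the claim follows.
\end{proof}

\section{Theoretical Results}

\begin{definition}
A rule \emph{attracts} an interior equilibrium if all eigenvalues of $J$ have positive real part. The equilibrium is \emph{unstable} if some eigenvalue of $J$ has negative real part.
\end{definition}

Attraction is linear stability of the flow. It is necessary for linear stability of the iteration, and it is sufficient once $V$ is multiplied by a small constant. An unstable equilibrium is linearly unstable for both the flow and the iteration. Our main result is the following. All remaining proofs are in the appendix.

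\begin{theorem}\label{thm:main}
For every $r\ge1$ there is $\ell_0$ with the following property. Consider the bimatrix or the binary format of even size $\ell\ge\ell_0$. Assume $B>B_0c$, where $B_0$ depends only on $r$ and the format; for $c=0$ this is no restriction. Let $V_1,\dots,V_r$ be rules satisfying (R1)--(R3), with arbitrary memory sizes.

Then there is a nonempty open set of games in $\G$, each of which has exactly one Nash equilibrium. This equilibrium is interior, regular, and unstable for every one of $V_1,\dots,V_r$.
\end{theorem}

The failure is local: it is not caused by a poor initialization or a distant limit cycle. It occurs on an open set, so perturbing the payoffs does not remove it. The statement for $r$ rules covers any algorithm that inspects the game and then chooses among $r$ methods, however discontinuous or expensive the choice is.

Our second result describes what a single rule can achieve.

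\begin{theorem}\label{thm:class}
Let $\Theta$ be arbitrary and $m\ge0$. Let $K\subset\G$ be a nonempty compact set of games, each with a regular interior equilibrium.
\begin{enumerate}
\item[(a)] Some rule with memory $m$ satisfying (R1) and (R2) attracts all these equilibria if and only if the family $[H\oplus I_m]$ over $K$ is trivial.
\item[(b)] Some rule of the form $V=P(G)\binom{\xi}{z}$, with $P:\G\to\GL_{d+m}$ continuous, attracts all of them if and only if the map $G\mapsto H\oplus I_m$ from $K$ to $\GL_{d+m}$ is homotopic to a constant.
\end{enumerate}
\end{theorem}

If $K$ consists of two games, the condition says that their equilibria have the same index. If no Hessian in $K$ has a negative real eigenvalue, the homotopy $(1-t)H+tI$ shows that (b) applies. This includes the case $H+H^\top\succeq0$ analyzed in \cite{pcgd}. The next two examples lie outside that case.

\begin{example}\label{ex:pcgd}
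Let $L^i=\frac12(\theta^i)^2+2\theta^1\theta^2$ for two unconstrained scalar players. The origin is a strict Nash equilibrium, and $H$ is invertible. For PCGD with step size $\eta$, we have $J=\eta(I+\eta H_o)^{-1}H$. Its eigenvalue on $(1,-1)$ is $-\eta/(1-2\eta)$, so the origin is unstable for all $0<\eta<1/2$. Here the index, which is $-1$, explains the failure.
\end{example}

For a square matrix $T$, write
\begin{equation}\label{eq:Hs}
\Hs(T)=\begin{pmatrix}0&-I\\T&0\end{pmatrix}=\Hs(I)\,(T\oplus I),\qquad \det\Hs(T)=\det T .
\end{equation}

\begin{example}\label{ex:loop}
Take two players with $d_1=d_2=2$ and $0\in\operatorname{int}\Theta$, and let $c<\kappa<B$. Let $R_t$ be the rotation of the plane by $t\in[0,2\pi]$. Consider the loop of games with $b=0$ and $H_o=\kappa\Hs(R_t)$. In each of them the origin is a regular equilibrium of index $+1$.

Decreasing $c$ to zero keeps $H$ invertible. By \eqref{eq:Hs} and Theorem~\ref{thm:top}(iv) below, the family $[H\oplus I_m]$ is nontrivial for every $m$. Hence no rule satisfying (R1) and (R2) attracts all of these equilibria, although each one is attracted by some rule. In particular, no such rule attracts all equilibria of index $+1$ in $3\times3$ bimatrix games.
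\end{example}

On compact strategy sets, the obstruction in Example~\ref{ex:loop} vanishes for games with a unique equilibrium. This is why Theorem~\ref{thm:main} needs a finer argument, and why it needs (R3).

\begin{proposition}\label{prop:sharp}
Let $\Theta$ be compact. Let $U\subset\G$ be the set of games whose equilibrium is unique, interior and regular. For any two of (R1)--(R3), there is a memoryless rule that has those two properties and attracts the equilibrium of every game in $U$.
\end{proposition}

In the rule that gives up (R3), the convergence rate tends to zero at the boundary of $U$, however well conditioned the Hessian is there.

\section{Instantiation to Competitive Optimization}

\paragraph{Preconditioned gradient methods.} Properties (R1)--(R3) hold for every rule
\[
V=P(G,\theta,z)\binom{\xi}{z}
\]
with $P$ smooth and invertible. With step size $\eta>0$, this covers the following methods.
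\begin{center}
\begin{tabular}{lll}
Method & $P$ & Sufficient condition\\ \hline
SimGD & $\eta I$ & none\\
PCGD & $\eta(I+\eta H_o)^{-1}$ & $\eta B\le1$\\
Extragradient & $\eta(I-\eta H)$ & $\eta(B+c)\le1$\\
Symplectic adjustment & $\eta\big(I+\frac\lambda2(H^\top-H)\big)$ & $\lambda$ fixed\\
Consensus optimization & $\eta(I+\gamma H^\top)$ & $0\le\gamma(B+c)\le1$\\
Optimistic gradient & $\left(\begin{smallmatrix}2\eta I&-\eta I\\-I&I\end{smallmatrix}\right)$ & none
\end{tabular}
\end{center}
For finite games, $B$ may be as small as we like, so the conditions on step sizes are no restriction. For any one of these methods, a bad game can be found by hand. Theorem~\ref{thm:main} says that no redesign within (R1)--(R3) removes all bad games. This includes continuous tuning of hyperparameters to the game, learned preconditioners, and additional internal variables.

\paragraph{Methods outside the class.} Newton's method is discontinuous at singular Hessians. Descent on $\|\xi\|^2$ uses $V=H^\top\xi$, which violates (R2) at singular Hessians. Among polymatrix games these are exceptional. However, a method that sees only $\theta$, $\xi(\theta)$ and $H(\theta)$ has the same false rest point in every smooth game with the same data at $\theta$. For such methods, a violation of (R2) is not confined to degenerate games.

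\section{Conclusion}

Full knowledge of the other players' losses does not let a smooth, nondegenerate Nash dynamics attract every unique equilibrium. Neither finite-dimensional memory nor a choice among a fixed number of methods changes this. For rules satisfying (R1) and (R2), the compact families that can be attracted are determined by the homotopy class of their Hessians.

Our proof gives no explicit value of $\ell_0$, and it would be interesting to know the smallest formats in which the failure occurs. The results do not cover time-dependent rules, or rules with several resting memory states per equilibrium. We have also described what some rule can attract, not the exact attractors of PCGD itself.

\begin{thebibliography}{99}
\bibitem{adams} J.~F. Adams. On the groups $J(X)$, IV. \emph{Topology} 5, 1966.
\bibitem{balduzzi} D. Balduzzi, S. Racani\`ere, J. Martens, J. Foerster, K. Tuyls, T. Graepel. The mechanics of $n$-player differentiable games. \emph{ICML}, 2018.
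\bibitem{biggar} O. Biggar, C. Papadimitriou, G. Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016.
\bibitem{bott} R. Bott. The stable homotopy of the classical groups. \emph{Ann. of Math.} 70, 1959.
\bibitem{coron} J.-M. Coron. A necessary condition for feedback stabilization. \emph{Systems Control Lett.} 14, 1990.
\bibitem{dgp} C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{germano} S. Demichelis, F. Germano. On the indices of zeros of Nash fields. \emph{J. Econom. Theory} 94, 2000.
\bibitem{ritzberger} S. Demichelis, K. Ritzberger. From evolutionary to strategic stability. \emph{J. Econom. Theory} 113, 2003.
\bibitem{du} S. Du. A note on learnable Nash equilibrium. arXiv:2606.22701.
\bibitem{hart} S. Hart, A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \emph{Amer. Econ. Rev.} 93, 2003.
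\bibitem{swinkels} J. Hofbauer, J. Swinkels. A universal Shapley example. Manuscript, 1996.
\bibitem{hu} S.-T. Hu. \emph{Theory of Retracts}. Wayne State University Press, 1965.
\bibitem{kvalheim} M. Kvalheim. Obstructions to asymptotic stabilization. \emph{SIAM J. Control Optim.} 61, 2023.
\bibitem{letcher} A. Letcher. On the impossibility of global convergence in multi-loss optimization. \emph{ICLR}, 2021.
\bibitem{pcgd} J. Ma, A. Letcher, F. Sch\"afer, Y. Shi, A. Anandkumar. Polymatrix competitive gradient descent. arXiv:2111.08565.
\bibitem{madsen} I. Madsen, R.~J. Milgram. \emph{The Classifying Spaces for Surgery and Cobordism of Manifolds}. Princeton University Press, 1979.
\bibitem{mclennan} A. McLennan, R. Tourky. Imitation games and computation. \emph{Games Econom. Behav.} 70, 2010.
\bibitem{mescheder} L. Mescheder, S. Nowozin, A. Geiger. The numerics of GANs. \emph{NeurIPS}, 2017.
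\bibitem{milionis} J. Milionis, C. Papadimitriou, G. Piliouras, K. Spendlove. An impossibility theorem in game dynamics. \emph{PNAS} 120, 2023.
\bibitem{milnor} J. Milnor, J. Moore. On the structure of Hopf algebras. \emph{Ann. of Math.} 81, 1965.
\bibitem{cgd} F. Sch\"afer, A. Anandkumar. Competitive gradient descent. \emph{NeurIPS}, 2019.
\bibitem{serre} J.-P. Serre. Homologie singuli\`ere des espaces fibr\'es. \emph{Ann. of Math.} 54, 1951.
\bibitem{smale} S. Smale. On the topology of algorithms, I. \emph{J. Complexity} 3, 1987.
\bibitem{soleymani} A. Soleymani, G. Farina, P. Jaillet, G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693.
\bibitem{toonsi} S. Toonsi, J. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium -- except when they do. arXiv:2304.04282.
\bibitem{wang} Q. Wang. Polynomial-time continuous updates for global Nash convergence in finite games. arXiv:2612.00811.
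\end{thebibliography}

\appendix
\section{Proof of theoretical results}

\subsection{Classical tools}

We use the following facts from homotopy theory.

\begin{theorem}[Bott, Serre, Adams and others]\label{thm:top}
Let $q\equiv3\pmod4$ be positive and let $k\ge q+3$. There is a map $g:S^q\to\SO(k)$, sending the base point to $I$, such that the following hold.
\begin{enumerate}
\item[(i)] For every $N\ge k$, the family $[g\oplus I_{N-k}]$ is nontrivial.
\item[(ii)] There is a based map $f:S^q\to S^q$ of nonzero degree with $[g\circ f]\simeq\id$.
\item[(iii)] For $N\ge k$, every map $S^q\to\GL_N$ that is not homotopic to a constant induces a nonzero map on $H^q(\,\cdot\,;\mathbb Q)$.
\end{enumerate}
In addition, {\rm(iv)} the loop $[R_t\oplus I_{N-2}]$ is nontrivial for every $N\ge4$.
\end{theorem}

These follow from the usual statements as follows. For $N\ge q+3$, the group $\pi_q(\SO(N))$ is stable and infinite cyclic \cite{bott}. Let $g$ be a generator. In the same range, $\pi_q$ of the space of degree-one self-maps of $S^{N-1}$ is the stable stem $\pi_q^s$, and $M\mapsto[M]$ induces the stable $J$-homomorphism \cite{madsen}. Both spaces are connected H-spaces, so free and based homotopy classes agree.

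The $J$-homomorphism is nonzero for $q\equiv3\pmod4$ and for $q=1$ \cite{adams}. This gives (i) and (iv). The group $\pi_q^s$ is finite \cite{serre}, so (ii) holds with $\deg f=|\pi_q^s|$; for $q=3$ this degree is $24$. Finally, the rational Hurewicz map of a connected H-space is injective \cite[Appendix]{milnor}. Each component of $\GL_N$ is homotopy equivalent to $\SO(N)$, which gives (iii).

We also use Borsuk's homotopy extension theorem \cite{hu}. Suppose that a map from a closed subset of a metric space into a sphere, or into $\GL_N$, is homotopic to a map that extends to the whole space. Then it extends as well.

\begin{lemma}\label{lem:persist}
Let $\Theta$ be compact, and let $\xi$ be affine with invertible linear part. If $\mathrm{VI}(\xi,\Theta)$ has a unique solution and this solution is interior, then the same holds for all affine maps close to $\xi$.
\end{lemma}

\begin{proof}
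A limit of solutions solves the limiting problem. So all solutions of a nearby problem lie near the given solution and are interior. They are therefore zeros of the nearby map. That map has exactly one zero, and this zero is interior.
\end{proof}

\subsection{Games with a unique equilibrium and prescribed Hessians}

In both formats of even size $\ell=2D$, write $\Theta=C\times C$ and $\theta=(y,w)$. In the bimatrix format $C$ is the simplex. In the binary format $C=[-1,1]^D$, and each coordinate belongs to a different player. In both cases, every matrix $\Hs(T)$ has zero diagonal blocks.

\begin{lemma}\label{lem:realize}
Let $K$ be a compact metric space, and let $h:K\to\SO(k)$ be continuous with $[h]\simeq\id$. Consider either format, of any sufficiently large even size. In suitable orthonormal coordinates for $C$, there are an interior point $p\in C$ and a continuous family of invertible matrices $T_s$ such that:
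\begin{enumerate}
\item[(a)] the family $T_s$ is homotopic to $h(s)\oplus I$ through invertible matrices;
\item[(b)] for $\xi_s(y,w)=(-w,\ T_s(y-p))$, the only solution of $\mathrm{VI}(\xi_s,\Theta)$ is $(p,0)$.
\end{enumerate}
\end{lemma}

The last two steps of the proof use standard devices from reductions between games \cite{dgp,mclennan}.

\begin{proof}
\emph{Step 1: a vector field with one zero.} Let $\Gamma_{s,t}$ be a homotopy from $[h(s)]$ to the identity. Choose a continuous function $t:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. The map
\[
x\mapsto\|x\|\,\Gamma_{s,t(\|x\|)}(x/\|x\|)
\]
preserves norms on $\R^k$. Mollify it with a radial kernel of small support, the same for all $s$. Such a kernel preserves linear maps. We obtain smooth maps $F_s$, continuous in $s$ for the $C^1$ norm on $Q=[-1,1]^k$, with
\[
F_s(x)=h(s)x\ \text{ near }0,\qquad F_s(x)=x\ \text{ for }\|x\|\ge1,\qquad \|F_s(x)\|\ge\tfrac12\|x\| .
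\]

\emph{Step 2: a piecewise linear field.} Consider the linear space of maps
\[
x\mapsto Mx+\sum_j v_j\,(a_j^\top x-\beta_j)_+ ,\qquad \beta_j>0,
\]
where the sum is finite. Every $C^1$ map that vanishes at $0$ is a limit of such maps in the Lipschitz seminorm on $Q$. Indeed, polynomials are dense in $C^1$, and they are spanned by the powers $(a^\top x)^e$. On an interval, $t\mapsto t^e$ is a limit in the Lipschitz seminorm of piecewise linear interpolants with no knot at $0$. Up to a constant, such an interpolant is a linear combination of $t$ and functions $(\pm t-\beta)_+$ with $\beta>0$.

Approximate $F_s$ at finitely many values of $s$, and combine the results with a partition of unity on $K$. With $\delta=1/(4\sqrt k)$, this gives
\[
\widehat F_s(x)=M_sx+\sum_{j=1}^{D-k}v_j(s)\,(a_j^\top x-\beta_j)_+,\qquad \operatorname{Lip}_Q(\widehat F_s-F_s)\le\delta .
\]
Here $M_s$ and $v_j(s)$ are continuous, while $a_j$ and $\beta_j>0$ do not depend on $s$. By adding terms with $v_j=0$, we may let $D$ be any sufficiently large integer.

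On $Q$ we have $\|\widehat F_s(x)-F_s(x)\|\le\delta\|x\|\le\frac14$. Hence $\widehat F_s$ vanishes only at $0$, and $x_i\widehat F_{s,i}(x)>0$ whenever $|x_i|=1$. The second property excludes boundary solutions of $\mathrm{VI}(\widehat F_s,Q)$, so its only solution is $0$. Comparing derivatives at $0$ gives $\|M_s-h(s)\|\le\delta<1$.

\emph{Step 3: an affine field on a cube.} Choose $\lambda>0$ such that $\lambda|\beta_j-a_j^\top x|<2$ for all $j$ and all $x\in Q$. For $y=(x,u)\in[-1,1]^D$, define
\[
\sigma_j(y)=u_j+1-\lambda(\beta_j-a_j^\top x),\qquad
A_s(y)=\Big(M_sx+\lambda^{-1}\sum_jv_j(s)\sigma_j(y),\ \ \sigma(y)\Big).
\]
Let $y$ solve $\mathrm{VI}(A_s,[-1,1]^D)$. If $\sigma_j<0$, then $u_j=1$, which contradicts the choice of $\lambda$. Thus $\sigma_j\ge0$, and $\sigma_j>0$ implies $u_j=-1$. It follows that
\[
u_j+1=\lambda(\beta_j-a_j^\top x)_+,\qquad \sigma_j=\lambda(a_j^\top x-\beta_j)_+ .
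\]
The first component of $A_s(y)$ is then $\widehat F_s(x)$, so $x=0$ by Step 2. The only solution is therefore $p=(0,(\lambda\beta_j-1)_j)$. It is interior, it does not depend on $s$, and $A_s(p)=0$.

Let $v(s)$ be the matrix with columns $v_j(s)$, and let $a$ be the matrix with rows $a_j^\top$. The linear part of $A_s$ is
\[
\begin{pmatrix}I&\lambda^{-1}v(s)\\0&I\end{pmatrix}
\begin{pmatrix}M_s&0\\\lambda a&I\end{pmatrix}.
\]
Shrink the two off-diagonal blocks to zero and move $M_s$ linearly to $h(s)$. This is a homotopy to $h(s)\oplus I$ through invertible matrices.

\emph{Step 4: an affine field on a simplex.} This step is needed only for the bimatrix format. The set
\[
\Sigma=\Big\{(y,\mu)\in\R^D\times\R^D:\ |y_i|\le\mu_i,\ \ \sum_i\mu_i=D\Big\}
\]
is a regular simplex with the $2D$ vertices $(\pm De_i,De_i)$ and center $(0,\mathbf 1)$. For $\tau>0$, consider the field $(A_s(y),\tau(\mu-\mathbf 1))$. It is tangent to the affine hull of $\Sigma$, and its only zero is the relative interior point $(p,\mathbf 1)$.

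Let $(y,\mu)$ solve the variational inequality for this field on $\Sigma$. Testing against the center gives
\[
\tau\|\mu-\mathbf 1\|^2\le-\langle A_s(y),y\rangle ,
\]
and the right side is uniformly bounded. Varying $y$ alone shows that $y$ solves $\mathrm{VI}(A_s,\prod_i[-\mu_i,\mu_i])$. By compactness and Step 3, all solutions tend to $(p,\mathbf 1)$ as $\tau\to\infty$, uniformly in $s$. For large $\tau$ they lie in the relative interior, so they are zeros of the field and equal $(p,\mathbf 1)$.

Fix such a $\tau$. The linear part of the field is that of $A_s$, extended by the block $\tau I_{D-1}$, and this block can be deformed to $I_{D-1}$. We identify $\Sigma$ with $C$ by a similarity and again call the solution $p$.

\emph{Step 5: the game.} In both formats we now have matrices $T_s$ satisfying (a), such that $p$ is the only solution of the variational inequality for $T_s(y-p)$ on $C$. Let $(y,w)$ solve $\mathrm{VI}(\xi_s,C\times C)$. Then $y$ maximizes $\langle\cdot,w\rangle$ over $C$, and $w$ minimizes $\langle\cdot,T_s(y-p)\rangle$ over $C$.

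The first condition puts $y$ in the smallest face of $C$ that contains $w$. For the cube, $w_i=\pm1$ forces $y_i=w_i$. For the simplex, $y$ is supported on the vertices that have the largest weight in $w$. By the second condition, this whole face minimizes $\langle\cdot,T_s(y-p)\rangle$. Thus $y$ solves the variational inequality on $C$, and $y=p$. Since $p$ is interior, the first condition gives $w=0$. Conversely, $\xi_s(p,0)=0$. This proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The families.} Put $q_a=4a-1$ for $1\le a\le r$, and put $k=4r+2$. Take $g_a:S^{q_a}\to\SO(k)$ and $f_a:S^{q_a}\to S^{q_a}$ from Theorem~\ref{thm:top}. On $K=S^{q_1}\times\dots\times S^{q_r}$, define
\[
g(s)=g_1(s_1)\cdots g_r(s_r),\qquad f=f_1\times\dots\times f_r,\qquad h=g\circ f .
\]
Composing the homotopies in Theorem~\ref{thm:top}(ii) gives $[h]\simeq\id$. Lemma~\ref{lem:realize} now provides $\ell_0$, the point $\theta^0=(p,0)$, and invertible matrices $T_{s,t}$, continuous in $(s,t)\in K\times[0,1]$, with
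\[
T_{s,0}=T_s,\qquad T_{s,1}=g(f(s))\oplus I .
\]

Let $\mathcal T$ be the compact set consisting of all $T_{s,t}$ and all $g(s)\oplus I$. Its members have positive determinant. Put $\kappa=B/(2\max_{T\in\mathcal T}\|\Hs(T)\|)$. For $T\in\mathcal T$, let $G(T)\in\G$ be the game with
\[
\xi(\theta)=\big(cI+\kappa\Hs(T)\big)(\theta-\theta^0).
\]
Choose $B_0$ so large that $B>B_0c$ implies the following two statements.
\begin{itemize}
\item The matrix $c'I+\kappa\Hs(T)$ is invertible for all $c'\in[0,c]$ and $T\in\mathcal T$.
\item For every $s$, the point $\theta^0$ is the only equilibrium of $G(T_s)$.
\end{itemize}
Both hold once $c/\kappa$ is small. For the second, divide $\xi$ by $\kappa$ and use Lemma~\ref{lem:realize}(b), Lemma~\ref{lem:persist} and the compactness of $K$. By the first statement and \eqref{eq:Hs}, $\theta^0$ is a regular equilibrium of index $+1$ in every game $G(T)$.

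\emph{The class of one Jacobian.} Fix $a$, and let $N=d+m$, where $m$ is the memory size of $V_a$. Let $J_a(s)$ and $\bar J_a(s)$ be the Jacobians of $V_a$ at $\theta^0$ in the games $G(T_s)$ and $G(g(s)\oplus I)$, respectively. By (R1) and (R3), the Jacobian in $G(T)$ is continuous in $T\in\mathcal T$ and invertible. The games $G(T_{s,t})$ therefore give a homotopy
\begin{equation}\label{eq:lift}
J_a\simeq\bar J_a\circ f\qquad\text{of maps }K\to\GL_N .
\end{equation}

Let $\iota_a:S^{q_a}\to K$ be the inclusion with all other coordinates at their base points. Then $g\circ\iota_a=g_a$ and $f\circ\iota_a=\iota_a\circ f_a$. Along $\iota_a$, the Hessians of the games $G(g(s)\oplus I)$ are homotopic, through invertible matrices, to a fixed matrix times $g_a\oplus I$. This follows by decreasing $c'$ to zero and using \eqref{eq:Hs}.

By Theorem~\ref{thm:top}(i) and Proposition~\ref{prop:compare}, the family $[\bar J_a\circ\iota_a]$ is nontrivial. In particular, $\bar J_a\circ\iota_a$ is not homotopic to a constant in $\GL_N$. Theorem~\ref{thm:top}(iii) gives a class $\omega_a\in H^{q_a}(\GL_N;\mathbb Q)$ with $(\bar J_a\circ\iota_a)^*\omega_a\ne0$. Put $\alpha_a=J_a^*\omega_a$. By \eqref{eq:lift},
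\begin{equation}\label{eq:nonzero}
\iota_a^*\alpha_a=(\deg f_a)\,(\bar J_a\circ\iota_a)^*\omega_a\ne0 .
\end{equation}

\emph{All rules at once.} The ring $H^*(K;\mathbb Q)$ is the exterior algebra on generators $x_1,\dots,x_r$ of the distinct degrees $q_1,\dots,q_r$. By \eqref{eq:nonzero},
\[
\alpha_a=\gamma_ax_a+(\text{monomials with at least two factors}),\qquad\gamma_a\ne0 .
\]
Monomials with more than $r$ factors vanish. Hence
\begin{equation}\label{eq:cup}
\alpha_1\cdots\alpha_r=\gamma_1\cdots\gamma_r\;x_1\cdots x_r\ne0 .
\end{equation}

Let $K_a\subseteq K$ be the open set where $J_a(s)$ has no eigenvalue in $(-\infty,0]$. On $K_a$, the matrices $(1-t)J_a+tI$ are invertible for $0\le t\le1$. So $\alpha_a$ restricts to zero on $K_a$, and it lifts to $H^*(K,K_a;\mathbb Q)$. The product in \eqref{eq:cup} then lifts to $H^*(K,\bigcup_aK_a;\mathbb Q)$. Since the product is nonzero, the sets $K_a$ do not cover $K$.

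Choose $s$ outside their union. Each $J_a(s)$ is invertible and has an eigenvalue in $(-\infty,0]$, so it has a negative eigenvalue. The game $G(T_s)$ has a unique equilibrium, which is interior and regular. By Lemma~\ref{lem:persist}, the same holds for nearby games. Their equilibria and Jacobians vary continuously, so each Jacobian keeps an eigenvalue with negative real part. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

Write $M=H\oplus I_m$. The interior equilibrium $-H^{-1}b$ is continuous on $K$.

\emph{Necessity.} If a rule attracts all the equilibria, then $(1-t)J+tI$ is a homotopy in $\GL_N$ from $J$ to $I$. Proposition~\ref{prop:compare} gives the condition in (a). In (b), we have $M=P^{-1}J$, and $P$ is homotopic to a constant because $\G$ is convex. So $M$ is homotopic to a constant.

\emph{Sufficiency in (b).} The map $M^{-1}$ is homotopic to a constant on $K$. By Borsuk's theorem it extends to a continuous map $P:\G\to\GL_N$. The resulting rule has $J=I$ on $K$.

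\emph{Sufficiency in (a).} Suppose that $[M]\simeq\gamma$, where $\gamma$ does not depend on $G$. Then $\gamma$ has degree $\pm1$ and has a homotopy inverse $\gamma'$. We obtain
\[
[M^{-1}]\simeq[M^{-1}]\circ\gamma\circ\gamma'\simeq[M^{-1}]\circ[M]\circ\gamma'=\gamma' .
\]
By Borsuk's theorem, $[M^{-1}]$ extends from $K\times S^{N-1}$ to $\G\times S^{N-1}$. Let $\phi$ be a smooth map into $\R^N$ within distance $1/2$ of this extension. Then $\phi$ has no zeros. On a neighborhood of $K$, the matrix $M$ is invertible and $\langle\phi(G,u),M^{-1}u\rangle>0$ for all unit vectors $u$.

Let $\chi:\G\to[0,1]$ be continuous, equal to $1$ on $K$, and compactly supported in that neighborhood. With $v=(\xi(\theta),z)$, define
\[
V=\chi(G)\,M^{-1}v+(1-\chi(G))\,\|v\|^2\phi(G,v/\|v\|).
\]
The first term is taken to be zero where $\chi=0$, and the second where $v=0$. This rule satisfies (R1). It vanishes only at $v=0$, so it satisfies (R2). On $K$ it has $J=I$. \qed

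\subsection{Proof of Proposition~\ref{prop:sharp}}

Without (R1), take $V=H^{-1}\xi$ when $H$ is invertible and $V=\xi$ otherwise. Without (R2), take $V=H^\top\xi$, for which $J=H^\top H$. It remains to construct a rule satisfying (R1) and (R2).

The set $U$ is open by Lemma~\ref{lem:persist}. For $G\in U$ with equilibrium $\theta^*$, put
\[
Z(\theta)=\theta-\Pi_\Theta(\theta-\xi(\theta)),
\]
where $\Pi_\Theta$ is the Euclidean projection. On $\Theta$, this map vanishes only at $\theta^*$. Near $\theta^*$ it equals $H(\theta-\theta^*)$.

Expand a small sphere around $\theta^*$ radially until it reaches $\partial\Theta$. There, deform $Z$ to $\theta-\theta^*$ through the maps
\[
\theta-\big((1-t)\Pi_\Theta(\theta-\xi(\theta))+t\theta^*\big).
\]
These do not vanish on $\partial\Theta$, because the point in parentheses is interior for $t>0$. After normalization, this is a homotopy from $[H]$ to the identity, continuous in $G\in U$. Composing with $[H^{-1}]$ and reversing time gives a homotopy from $[H^{-1}]$ to the identity.

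Run the latter homotopy along radii and smooth it, as in Step 1 of Lemma~\ref{lem:realize}, with a smoothing radius that depends continuously on $G$. We obtain smooth maps $W_G:\R^d\to\R^d$, continuous in $G\in U$ for the $C^1$ norm on the unit ball, such that
\[
W_G(v)=H^{-1}v\ \text{ near }0,\qquad W_G(v)=v\ \text{ for }\|v\|\ge\tfrac12,\qquad W_G(v)\ne0\ \text{ for }v\ne0 .
\]
Put
\[
\varepsilon=\min\{1,\operatorname{dist}(G,\G\setminus U)\},\qquad \nu=\frac{\varepsilon^2}{1+\|W_G\|_{C^1}} .
\]
Let $\beta:[0,\infty)\to[0,1]$ be smooth, zero exactly on $[0,\frac12]$, and equal to $1$ on $[1,\infty)$. Define $V=\|\xi\|\xi$ for $G\notin U$. For $G\in U$, define
\[
V=\big(1-\beta(\|\xi\|/\varepsilon)\big)\,\nu\,W_G(\xi/\varepsilon)+\beta(\|\xi\|/\varepsilon)\,\|\xi\|\xi .
\]

Where both terms are present, they are positive multiples of $\xi$. So $V$ vanishes only when $\xi=0$, which is (R2). As a function of $\xi$, the difference $V-\|\xi\|\xi$ is supported in the ball of radius $\varepsilon$ and has $C^1$ norm $O(\varepsilon)$. Hence $V$ and its derivative in $\theta$ are continuous across the boundary of $U$, which gives (R1). On $U$ we have $J=(\nu/\varepsilon)I$, so the rule attracts the equilibrium. \qed

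\end{document}
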